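# Simplifying and Correcting the Convergence Proof for Vertical Federated Learning with ADMM

Claude

*Autonomous unpublished manuscript*

**Abstract.** In vertical federated learning (VFL), $M$ clients train one model from different features of the same samples. Xie et al. proposed the method VIMADMM for this task. Their main theorem says that, for a stated range of the penalty factor, the augmented Lagrangian decreases and every limit point is stationary. We give a short proof of these conclusions in which one elementary lemma covers all three primal updates. The statement needs a correction: as printed it is false, and a quadratic instance with four clients satisfies all its hypotheses but cycles forever. We prove the guarantee for every $M$, with the upper end of the range divided by a factor that is optimal for $M\ge3$. We also recover the printed range for every number of clients for which it is valid, and for all $M$ if the norm bounds refer to the concatenated model.

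## I. Introduction

Vertical federated learning lets parties with different features of a common set of samples learn together without pooling their data. VIMADMM [1] reduces communication in this setting by splitting the training problem with the alternating direction method of multipliers (ADMM). In each round, $M$ linear heads are updated in parallel, and then $M$ local models are updated in parallel.

The main guarantee for the method is [1, Theorem 1]. Its proof uses five lemmas, a separate calculation for each primal update, and a separate limit of optimality conditions for each. One of the lemmas is incorrect. After expanding squares, [1, Lemma 3] says that
$$\Big\|\sum_k p_k\Big\|^2\le 2\sum_k\|p_k\|^2,$$
which fails for three equal nonzero vectors. The error affects the conclusion, so **the theorem cannot be proved exactly as printed**.

This paper makes the following contributions.

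- We prove the corrected theorem for every $M$ from one lemma and two textbook inequalities (Theorem 1). Appendix A contains the whole argument.
- We refute the printed statement and show that our dependence on $M$ is optimal for $M\ge 3$ (Theorem 2).
- The convexity hypothesis of [1] can be read client by client or jointly. We settle both readings (Table I). The improvement under the joint reading takes one further lemma.

*Table I. The upper bound on the penalty factor in [1] is divided by $m$. The hypotheses are defined in Section IV.*

| Hypotheses | Sufficient $m$ | Printed range ($m=1$) is valid |
|---|---|---|
| Assumptions 1–4 | $M-1$ | exactly for $M\le2$ |
| with joint convexity (J) | $M-2$, for $M\ge3$ | exactly for $M\le3$ |
| with concatenated bounds (C) | $1$ | for every $M$ |

## II. Related Work

**a) Nonconvex ADMM.** Hong, Luo and Razaviyayn [2] measure progress by the augmented Lagrangian. They identify the multiplier with a gradient, and use this both to control the dual step and to bound the Lagrangian from below. The analysis in [1] adopts these ideas, and so does ours. Themelis and Patrinos [3] simplify the theory of two-block ADMM with linear constraints through an envelope function. That setting does not include the parallel updates and nonlinear constraints of VIMADMM.

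**b) Parallel ADMM.** The closest predecessor of [1] is the sharing method of Hu et al. [4], to which [1] attributes its Lemma 3. Unmodified parallel updates are known to diverge in general [5]. Deng et al. [6] restore convergence for convex problems with proximal terms, and a factor $M-1$ already appears in their condition. Melo and Monteiro [7] treat a nonconvex proximal variant using a modified potential. For linear maps, the expansion into cross terms in our Lemma 1 appears in their Lemmas 2.5–2.6. We know of no other proof of the VIMADMM theorem and no earlier correction.

**c) Block coordinate descent.** Showing that a limit point minimizes the objective in each block is a standard technique in this area; see Tseng [8] and Xu and Yin [9]. We borrow it to replace the three limit calculations of [1].

## III. VFL with Multiple Heads (VIM)

**a) Setup.** There are $N$ samples with labels $y_j$. Client $k$ maps its features $x_j^k$ to a row vector $f(x_j^k;\theta_k)\in\mathbb R^{d_f}$, and the server holds heads $W_k\in\mathbb R^{d_f\times d_c}$. The local models and the regularizers $\mathcal R_k$ are differentiable, as the stationarity conditions in [1] presuppose.

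We write $\|\cdot\|$ for Euclidean and Frobenius norms. For arrays indexed by samples we use
$$\langle z,z'\rangle=\frac1N\sum_j z_j\cdot z_j',\qquad |z|^2=\langle z,z\rangle.$$

**b) VIM formulation.** Define the predictions, average loss and total regularizer by
$$u_j=\sum_k f(x_j^k;\theta_k)W_k,\qquad \bar\ell(z)=\frac1N\sum_j\ell(z_j,y_j),\qquad \mathcal R=\sum_k\beta_k\big(\mathcal R_k(W_k)+\mathcal R_k(\theta_k)\big).$$
The training objective is $\mathcal L_{\rm VIM}(W,\theta)=\bar\ell(u)+\mathcal R$. The augmented Lagrangian for the constraint $u=z$, called $\mathcal L_{\rm ADMM}$ in [1], is
$$\mathcal L(W,\theta,z,\lambda)=\bar\ell(z)+\mathcal R+\langle\lambda,u-z\rangle+\frac\rho2|u-z|^2 .$$

**c) VIMADMM.** As in the analysis of [1], batches are full and minimizations are exact. The subscript $-k$ denotes all clients other than $k$. The updates are
$$W_k^{t+1}=\arg\min_{W_k}\ \mathcal L\big((W_k,W_{-k}^t),\theta^t,z^t,\lambda^t\big)\quad\text{for all }k,\tag{1}$$
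$$\theta_k^{t+1}=\arg\min_{\theta_k}\ \mathcal L\big(W^{t+1},(\theta_k,\theta_{-k}^t),z^t,\lambda^t\big)\quad\text{for all }k,\tag{2}$$
$$z^{t+1}=\arg\min_z\ \mathcal L(W^{t+1},\theta^{t+1},z,\lambda^t),\tag{3}$$
$$\lambda^{t+1}=\lambda^t+\rho\,(u^{t+1}-z^{t+1}).\tag{4}$$
A run starts from arbitrary $W^1,\theta^1,\lambda^0$ and first applies (3)–(4) with $t=0$. For $t\ge1$, put $S^t=(W^t,\theta^t,z^t,\lambda^t)$.

## IV. Convergence Analysis for VIMADMM

We use the four assumptions of [1].

**Assumption 1.** Each $\nabla\ell(\cdot,y_j)$ is $L$-Lipschitz.

**Assumption 2.** The objectives in (1), (2), (3) are strongly convex with constants $\mu_W,\mu_\theta,\mu_z>0$, the last with respect to $|\cdot|$.

**Assumption 3.** $\|W_k^t\|\le\sigma_W$, $\ \|\nabla_\theta f\|\le L_\theta$ and $\|f\|\le\sigma_\theta$.

**Assumption 4.** $\underline e:=\inf\mathcal L_{\rm VIM}>-\infty$.

Assumption 2 is the client-by-client form of strong convexity used in the proof in [1]. We also consider two optional, stronger hypotheses.

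- **(J) Joint convexity.** The functions $\mathcal L(\cdot,\theta^t,z^t,\lambda^t)$ and $\mathcal L(W^{t+1},\cdot,z^t,\lambda^t)$ are strongly convex in the whole tuples $W$ and $\theta$, with constants $\mu_W$ and $\mu_\theta$.
- **(C) Concatenated bounds.** $\sum_k\|W_k^t\|^2\le\sigma_W^2$ and $\sum_k\|f(x_j^k;\theta_k^t)\|^2\le\sigma_\theta^2$ for all $j,t$.

**Theorem 1.** *Let Assumptions 1–4 hold, and suppose that*
$$\rho>\max\Big\{L,\frac{2L^2}{\mu_z}\Big\},\qquad m\rho<\min\Big\{\frac{\mu_\theta}{L_\theta^2\sigma_W^2},\frac{\mu_W}{\sigma_\theta^2}\Big\},\tag{5}$$
*where $m=M-1$. One may instead take $m=1$ under (C), or $m=M-2$ under (J) if $M\ge3$.*

**(A)** *For every $t\ge1$ we have $\mathcal L(S^{t+1})<\mathcal L(S^t)$, unless the run is constant from $t$ onward. Moreover, $\lim_t\mathcal L(S^t)$ exists and is at least $\underline e$.*

**(B)** *Every limit point $(W^*,\theta^*,z^*,\lambda^*)$ is stationary: for all $j$ and $k$,*
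$$u_j^*=z_j^*,\qquad \nabla\ell(z_j^*,y_j)=\lambda_j^*,\tag{6}$$
$$\beta_k\nabla\mathcal R_k(W_k^*)+\frac1N\sum_j f(x_j^k;\theta_k^*)^\top\lambda_j^*=0,\tag{7}$$
$$\beta_k\nabla\mathcal R_k(\theta_k^*)+\frac1N\sum_j\nabla_{\theta_k}\big[\lambda_j^*\cdot f(x_j^k;\theta_k)W_k^*\big]_{\theta_k=\theta_k^*}=0.\tag{8}$$
*If $\ell(\cdot,y_j)$ is convex, then also $z_j^*\in\arg\min_{z_j}\ \ell(z_j,y_j)+\lambda_j^*\cdot(u_j^*-z_j)$.*

*Proof Sketch.* Updates (1), (2) and (3) are the same operation, applied to $M$, $M$ and $1$ blocks. One estimate for that operation gives a decrease that outweighs the increase caused by (4). Smoothness gives the lower bound, so the steps tend to zero. A limit point therefore minimizes $\mathcal L$ in each primal block, and stationarity follows. The complete proof is in Appendix A, with the improvement under (J) in Appendix B.

*Remark.* The statement in [1] has $m=1$ for all $M$. It also omits the exception for a constant run in (A). Finally, it does not list convexity of $\ell$, although its proof of the last claim of (B) uses the subgradient inequality for $\ell$. These are the only restrictions we add, and the next section shows that each is needed.

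## V. Tightness of the Convergence Guarantee

**Theorem 2.** *Let $M\ge3$ and $0<m<M-1$. There is an instance with convex quadratic loss and regularizers, satisfying Assumptions 1–4 and (5), on which a run has period two, $\mathcal L(S^t)$ is constant, and neither limit point satisfies $u=z$. If $m<M-2$, the instance can also be chosen to satisfy (J).*

*Proof Sketch.* Give all clients the same constant embedding, so that their simultaneous updates add up and overshoot. For example, take $M=4$, one scalar sample, $f\equiv1$, $\ell(z)=0.35z^2$, $\beta_k\mathcal R_k(v)=0.75v^2$ and $\rho=1$. Then
$$(W_k^t,z^t,\lambda^t)=(-1)^t\,(2.4,\ 4,\ 2.8),\qquad\theta^t=0$$
is a run, and $|u^t-z^t|=5.6$ for all $t$. Appendix C verifies the general family.

*Remark.* Taking $m=1$ refutes both parts of [1, Theorem 1] for $M\ge3$. For $M\ge4$ it does so even under the joint reading.

For the other two restrictions, take the scalar instance $M=N=1$, $f\equiv1$, $\ell(z)=\cos z$, $\beta_1\mathcal R_1(v)=2v^2$ and $\rho=3$. The printed hypotheses hold with $L=L_\theta=\sigma_W=\sigma_\theta=1$, $\mu_z=2$ and $\mu_W=\mu_\theta=4$. The run started at zero stays there. Hence $\mathcal L$ does not strictly decrease, and $z^*=0$ does not minimize $\ell(z)-\lambda^*z=\cos z$.

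## VI. Conclusions

The convergence guarantee for VIMADMM reduces to a single estimate for parallel block minimization. That estimate also exposes a necessary dependence of the penalty range on the number of clients. Our results concern the exact, full-batch iteration, and do not address the privacy theorem or the experiments of [1].

## Appendix

- Appendix A proves Theorem 1 with $m=M-1$, and with $m=1$ under (C).
- Appendix B gives the improvement under (J).
- Appendix C proves Theorem 2.

### A. Convergence Guarantees

#### 1) Supporting Lemma

We use two textbook inequalities. A $\mu$-strongly convex function $G$ with minimizer $v^+$ satisfies
$$G(v)\ge G(v^+)+\tfrac\mu2\|v-v^+\|^2.$$
A function $G$ with $L$-Lipschitz gradient satisfies
$$G(v')\le G(v)+\langle\nabla G(v),v'-v\rangle+\tfrac L2\|v'-v\|^2.$$

**Lemma 1.** *Let*
$$F(v_1,\dots,v_n)=\sum_k g_k(v_k)+\frac\rho2\Big|\sum_kA_k(v_k)-b\Big|^2,$$
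*where each map $A_k$ is $K_k$-Lipschitz. Fix $v$, and suppose that each $F(\cdot,v_{-k})$ is $\mu$-strongly convex with minimizer $v_k^+$. Then*
$$F(v)-F(v^+)\ge\frac12\Big(\mu-\rho\,\frac{n-1}{n}\sum_kK_k^2\Big)\|v^+-v\|^2 .$$

*Proof.* Put $d=v^+-v$ and $p_k=A_k(v_k^+)-A_k(v_k)$. Let $\delta_k=F(v_k^+,v_{-k})-F(v)$, so that $\delta_k\le-\frac\mu2\|d_k\|^2$. Expanding the square gives
$$F(v^+)-F(v)=\sum_k\delta_k+\rho\sum_{i<k}\langle p_i,p_k\rangle.\tag{9}$$
Two applications of Cauchy–Schwarz finish the proof:
$$2\sum_{i<k}\langle p_i,p_k\rangle=\Big|\sum_kp_k\Big|^2-\sum_k|p_k|^2\le\frac{n-1}n\Big|\sum_kp_k\Big|^2\le\frac{n-1}n\Big(\sum_kK_k^2\Big)\|d\|^2.\qquad\blacksquare$$

#### 2) Proof of Theorem 1, Part (A)

Write $\Delta$ for the change from $t$ to $t+1$. The optimality condition of (3), combined with (4), reads
$$\lambda_j^t=\nabla\ell(z_j^t,y_j)\qquad(t\ge1).\tag{10}$$
Thus $|\Delta\lambda|\le L|\Delta z|$, and update (4) raises $\mathcal L$ by $|\Delta\lambda|^2/\rho\le L^2|\Delta z|^2/\rho$.

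Up to a term depending only on $\lambda$, the Lagrangian equals $\bar\ell(z)+\mathcal R+\frac\rho2|u-z+\lambda/\rho|^2$. So Lemma 1 applies to each primal update.

- For (1), take $n=M$, let $A_k$ be client $k$'s summand of $u$, and put $K_k^2=\frac1N\sum_j\|f(x_j^k;\theta_k^t)\|^2$.
- For (2), view the same summand as a function of $\theta_k$, with $K_k=L_\theta\|W_k^{t+1}\|$.
- For (3), take $n=1$.

By Assumption 3 if $m=M-1$, or by (C) if $m=1$, the quantity $\frac{n-1}n\sum_kK_k^2$ is at most $m\sigma_\theta^2$, $\ mL_\theta^2\sigma_W^2$ and $0$, respectively. Adding the changes over the round gives
$$2\big(\mathcal L(S^t)-\mathcal L(S^{t+1})\big)\ge(\mu_W-m\rho\sigma_\theta^2)\|\Delta W\|^2+(\mu_\theta-m\rho L_\theta^2\sigma_W^2)\|\Delta\theta\|^2+\Big(\mu_z-\frac{2L^2}\rho\Big)|\Delta z|^2.\tag{11}$$
All three coefficients are positive by (5). Since $|\Delta\lambda|\le L|\Delta z|$, the decrease is strict unless $S^{t+1}=S^t$. In that case the run stays constant, because all minimizers are unique.

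Finally, (10), smoothness and $\rho>L$ give
$$\bar\ell(z^t)+\langle\lambda^t,u^t-z^t\rangle+\frac\rho2|u^t-z^t|^2\ge\bar\ell(u^t).$$
Hence $\mathcal L(S^t)\ge\mathcal L_{\rm VIM}(W^t,\theta^t)\ge\underline e$, and the monotone sequence converges to a limit that is at least $\underline e$. $\blacksquare$

#### 3) Proof of Theorem 1, Part (B)

By Part (A), the left side of (11) tends to zero. Together with $|\Delta\lambda|\le L|\Delta z|$, this gives $S^{t+1}-S^t\to0$. So if $S^t\to S^*$ along a subsequence, then $S^{t+1}\to S^*$ along the same subsequence. Taking limits in (4) and (10) yields (6).

For any fixed $V$, update (1) gives
$$\mathcal L\big((W_k^{t+1},W_{-k}^t),\theta^t,z^t,\lambda^t\big)\le\mathcal L\big((V,W_{-k}^t),\theta^t,z^t,\lambda^t\big).$$
By continuity, $W_k^*$ minimizes $\mathcal L$ when the other variables are held at $S^*$. Update (2) gives the same conclusion for $\theta_k^*$. Thus $\nabla_{W_k}\mathcal L(S^*)=0$ and $\nabla_{\theta_k}\mathcal L(S^*)=0$. The quadratic penalty has zero gradient because $u^*=z^*$, so these equations are (7) and (8).

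If $\ell(\cdot,y_j)$ is convex, the function in the last claim is convex. By (6) its gradient vanishes at $z_j^*$, which is therefore a minimizer. $\blacksquare$

### B. Guarantee under Joint Convexity

**Lemma 2.** *In Lemma 1, suppose also that $n\ge3$, that all $K_k\le K$, that the $g_k$ and $A_k$ are differentiable, and that $F$ is jointly $\mu$-strongly convex. Then*
$$F(v)-F(v^+)\ge\tfrac12\big(\mu-(n-2)\rho K^2\big)\|v^+-v\|^2.$$

*Proof.* Keep the notation of Lemma 1 and fix $i<k$. Put
$$\kappa=\rho K^2,\qquad D=\|d_i\|^2+\|d_k\|^2,\qquad c_{ik}=\rho\langle p_i,p_k\rangle\le\kappa D/2.$$
Let $\varphi(s,\tau)=F(v+sd_i+\tau d_k)-F(v)$, where each increment acts on its own block. This function is convex and differentiable, hence $C^1$.

Optimality of $v_i^+$ gives $\partial_1\varphi(1,0)=0$. Therefore, for $0\le\tau<1$,
$$\partial_1\varphi(1,\tau)=\rho\big\langle A_i'(v_i^+)d_i,\ A_k(v_k+\tau d_k)-A_k(v_k)\big\rangle\le\kappa\tau D/2.$$
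Symmetrically, $\partial_2\varphi(\tau,1)\le\kappa\tau D/2$. Apply strong monotonicity of $\nabla F$ at the points with parameters $(1,\tau)$ and $(\tau,1)$, and divide by $1-\tau$:
$$\partial_2\varphi(1,\tau)+\partial_1\varphi(\tau,1)\le\partial_1\varphi(1,\tau)+\partial_2\varphi(\tau,1)-\mu(1-\tau)D\le\big(\kappa\tau-\mu(1-\tau)\big)D.$$
Integrate over $\tau\in[0,1]$. Since $\varphi(1,0)=\delta_i$, $\varphi(0,1)=\delta_k$ and $\varphi(1,1)=\delta_i+\delta_k+c_{ik}$, we obtain
$$\delta_i+\delta_k+2c_{ik}\le(\kappa-\mu)D/2.$$
Add $(n-3)c_{ik}\le(n-3)\kappa D/2$, sum over all pairs, and divide by $n-1$. By (9), the result is the claim. $\blacksquare$

Under (J) with $M\ge3$, apply Lemma 2 to updates (1) and (2), with $K=\sigma_\theta$ and $K=L_\theta\sigma_W$ respectively. This gives (11) with $m=M-2$. The rest of Appendix A is unchanged.

### C. Proof of Theorem 2

Fix $a\in[\frac12,1)$ and put
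$$\beta=\frac{3aM}{1+2a}-2,$$
which is positive because $M\ge3$. Take $N=d_f=d_c=1$, scalar $\theta_k$, and
$$f\equiv1,\qquad\ell(z)=\frac a2z^2,\qquad\beta_k\mathcal R_k(v)=\frac\beta2v^2,\qquad\rho=1.$$

**a) The run.** We claim that
$$W_k^t=(1+2a)(-1)^t,\qquad\theta_k^t=0,\qquad z^t=M(-1)^t,\qquad\lambda^t=aM(-1)^t$$
satisfies (1)–(4). Update (2) always returns $0$. The other subproblems are strictly convex quadratics, so it suffices to check their first-order conditions. By sign symmetry we may take $t$ even. With $w=1+2a$, the conditions for (1), (3) and (4) are, in order,
$$-\beta w+aM+\big((M-2)w-M\big)=0,$$
$$-aM-aM-(-Mw+M)=0,$$
$$-aM=aM+(-Mw+M).$$
The last two follow from $w-1=2a$. The first follows from this and $(\beta+2)w=3aM$.

Since $\mathcal L$ is even and $S^{t+1}=-S^t$, the value $\mathcal L(S^t)$ is constant. At both limit points, $|u-z|=2aM\ne0$.

**b) The hypotheses.** Assumptions 1–4 hold with
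$$L=a,\quad\mu_z=1+a,\quad\mu_\theta=\beta,\quad\mu_W=\beta+1,\quad\sigma_\theta=1,\quad\sigma_W=3,\quad\underline e=0,$$
and any $L_\theta>0$. The Hessian of $\mathcal L$ is $\beta I+\mathbf 1\mathbf 1^\top$ in $W$ and $\beta I$ in $\theta$. So (J) also holds if we take $\mu_W=\beta$ instead.

The first condition in (5) holds because $a<1$ and $2a^2<1+a$. For small enough $L_\theta$, the second reduces to $m<\mu_W$. As $a\uparrow1$ we have $\beta\uparrow M-2$. Thus a suitable $a$ satisfies (5) for any given $m<M-1$, and satisfies it together with (J) for any given $m<M-2$. $\blacksquare$
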